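\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Optimal-Size Translations of Pseudo-Boolean Equalities to CNF, and Arc-Consistency Below $2^{n/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study translations into CNF of a Pseudo-Boolean equality with $n$ variables and $L$-bit coefficients. Size is the number of literal occurrences. A translation is $k$-arc-consistent if unit propagation makes every possible inference on the input variables whenever at most $k$ of them are unassigned.

For $1\le k\le 1+\frac1{140}\log n$, we give a randomized polynomial-time construction of a $k$-arc-consistent translation of size $O(nk+n\min(L,n)/\log n)$. When the first term is absorbed by $n+n\min(L,n)/\log n$, this size is optimal in the worst case, even among translations with no propagation guarantee. It improves the $O(n(L+\log n)^2)$ bound of Aavani, Mitchell and Ternovska, and the $O(nL)$ bound of adder networks.

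For every $k$ and fixed $\varepsilon>0$, we obtain size $2^{(1/2+\varepsilon)k}n^{O(1)}$. We deduce that every Pseudo-Boolean equality has a fully arc-consistent translation of size $O(2^{0.453n})$, while ordered decision diagrams can require $2^{n/2-o(n)}$ nodes.
\end{abstract}

\section{Introduction}

A Pseudo-Boolean constraint (PB-constraint) compares a weighted sum of Boolean variables with a constant. This paper is about equalities,
\begin{equation}\label{eq:Q}
Q:\quad \sum_{i=1}^n a_ix_i=b,\qquad 1\le a_i<2^L .
\end{equation}
To hand $Q$ to a SAT solver, one replaces it with clauses. The clauses should be small, and unit propagation (UP) should draw as many conclusions from them as possible.

Aavani, Mitchell and Ternovska \cite{AMT} replace $Q$ with congruences modulo small primes and translate each congruence by dynamic programming. Their Theorems 1 and 2 give a valid translation of size $O(n(L+\log n)^2)$. UP is complete for each congruence, but it can miss that $Q$ is unsatisfiable when just two variables are unassigned (Example~\ref{ex:two}). Adder networks \cite{Warners} have size $O(nL)$ and propagate poorly. Ordered binary decision diagrams (BDDs) propagate completely, at size $O(2^{n/2})$.

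We keep the idea of a conjunction of modular tests, but choose the tests so that a single one captures all of $Q$ under the current partial assignment. Call a translation \emph{$k$-arc-consistent} if UP is complete for $Q$ whenever at most $k$ inputs are unassigned. We prove three upper bounds, each for every constraint of the form (\ref{eq:Q}).
\begin{enumerate}
\item For $1\le k\le 1+\frac1{140}\log n$, there is a $k$-arc-consistent translation of size
\[
O\Big(nk+\frac{n\min(L,n)}{\log n}\Big)
\]
(Theorem~\ref{thm:main}). For $k=1$ this matches, for all $n$ and $L$, a worst-case lower bound that applies to all translations (Proposition~\ref{prop:count}). For $L\ge\log^2n$ the size remains optimal with $k=\Theta(\log n)$.
\item For every $k$ and fixed $\varepsilon>0$, size $2^{(1/2+\varepsilon)k}n^{O(1)}$ suffices (Theorem~\ref{thm:mitm}).
\item Full arc-consistency is possible at size $O(2^{0.453n})$ (Theorem~\ref{thm:full}). This is exponentially below the worst-case size of a BDD, even under the best variable order (Proposition~\ref{prop:bdd}).
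\end{enumerate}
The first two constructions are randomized, and the third result is an existence statement. All bounds are asymptotic, with large hidden constants.

Section 2 fixes the terminology. Section 3 defines the modular tests, and Section 4 turns them into clauses. Section 5 discusses earlier work and the sources of our tools. Section 6 proves the lower bounds and treats larger values of $k$.

\section{Background}

\subsection{Notations}
Throughout, $Q$ is as in (\ref{eq:Q}), $n\ge2$, $X=\{x_1,\dots,x_n\}$ and $S=\sum a_i$. We assume $0\le b\le S$, since otherwise $Q$ is trivially false. Negated variables in $Q$ can be handled by renaming. Logarithms are in base 2, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer. A partial assignment to $X$ is \emph{inconsistent} if no solution of $Q$ extends it.

\subsection{Valid Translation}
\begin{definition}
Let $C$ be a set of clauses on $X$, a variable $v$ and auxiliary variables. The pair $\langle v,C\rangle$ is a \emph{valid translation} of $Q$ if every total assignment to $X$ extends to a model of $C$, and in every model $v$ is true exactly when $Q$ holds. Its \emph{size} is the number of literal occurrences in $C$.
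\end{definition}
The size bounds both the number of clauses and the number of auxiliary variables. Circuits, and definitions written with $\Leftrightarrow$, are turned into clauses by the Tseitin transformation. On these clauses UP evaluates a circuit whose inputs are all assigned. It also falsifies a conjunction with one false input, a disjunction whose inputs are all false, and all inputs of a false disjunction.

\subsection{Unit Propagation}
\begin{definition}
A valid translation $\langle v,C\rangle$ is \emph{$k$-arc-consistent} if the following holds for every partial assignment $\cA$ to $X$ with at most $k$ unassigned variables. If $\cA$ is inconsistent, UP on $C\land v\land\cA$ reaches a conflict. Otherwise it derives every literal on $X$ that is true in all solutions extending $\cA$.
\end{definition}
The case $k=n$ is (generalized) arc-consistency. In proofs, ``UP derives $l$'' allows UP to reach a conflict first. UP is sound, so this happens only if $\cA$ is inconsistent.

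\section{Proposed Method}

\subsection{Rounding}
Fix an integer $R\ge2$ and a prime $P>\max(S,R)$. Let $\GG=\{0,1/P,\dots,(P-1)/P\}$, with addition modulo 1. For a real number $\theta$ put
\[
[\theta]=\lfloor R\theta\rfloor \bmod R,\qquad
W_m(\theta)=\{[\theta]-i : 0\le i<m\}\subseteq\ZZ_R .
\]

\begin{lemma}\label{lem:round}
Let $\delta=\theta_1+\dots+\theta_m-\theta$.
\begin{enumerate}
\item If $\delta$ is an integer, then $\sum[\theta_i]\in W_m(\theta)$.
\item If $\sum[\theta_i]\in W_m(\theta)$, then $\|\delta\|<m/R$.
\item A uniformly random point $\xi$ of a translate of $\GG$ satisfies $\|\xi\|<m/R$ with probability at most $3m/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\lfloor\sum R\theta_i\rfloor-\sum\lfloor R\theta_i\rfloor\in\{0,\dots,m-1\}$. For the second, let $\sum[\theta_i]=[\theta]-j$ in $\ZZ_R$ with $0\le j<m$. Modulo $R$, the number $R\delta$ equals the sum of the fractional parts of the $R\theta_i$, minus the fractional part of $R\theta$, minus $j$. This value lies in $(-m,m)$. For the third, an arc of length $2m/R$ contains at most $2mP/R+1$ points of the translate, and $P>R$. \qed
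\end{proof}

\subsection{Modular Tests}
In this section and the next, $B=\lceil n^{1/10}\rceil$, $R=B^4$ and $T=14B^2$. A \emph{test} is determined by the following independent random choices:
\begin{itemize}
\item a uniform multiplier $\alpha\in\GG$;
\item a uniform colour $h(i)\in\{1,\dots,B\}$ for each variable $x_i$;
\item for each colour $u$, masks $\mu_{u,1},\dots,\mu_{u,14}\in\GG$, uniform subject to $\sum_j\mu_{u,j}\equiv0\pmod 1$.
\end{itemize}
Expand the fractional part of $\alpha a_i$ in base $B$:
\[
\alpha a_i\equiv\sum_{j=1}^{14}d_{ij}B^{-j}+\eta_i\pmod 1,\qquad 0\le d_{ij}<B,\quad 0\le\eta_i<B^{-14}.
\]
Note that $\sum_i\eta_i<nB^{-14}\le1/R$. For each of the $T$ triples $t=(u,j,d)$, define a \emph{bucket} and its weight by
\[
X_t=\{x_i: h(i)=u,\ d_{ij}=d\},\qquad g_t=dB^{-j}+\mu_{u,j}.
\]
Each variable lies in 14 buckets, one for each $j$. A tuple of counts $(c_t)$ \emph{passes} the test if
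\begin{equation}\label{eq:test}
\sum_t[g_tc_t]\in W_{T+1}(\alpha b).
\end{equation}
A total assignment passes if the numbers of true variables in its buckets do.

UP will treat the 14 occurrences of an unassigned variable as unrelated. The masks are there to make this harmless. Let $\cA$ be a partial assignment, $F$ the set of indices of its unassigned variables, and $\sigma$ the sum of the coefficients of its true variables. A \emph{relaxed completion} is an array $y=(y_{ij})$ of bits, with $i\in F$ and $1\le j\le14$. It yields counts $c_t(y)$ by giving $x_i$ the value $y_{ij}$ in its $j$-th bucket. We call $y$ \emph{genuine} if $y_{ij}$ does not depend on $j$ for any $i$, and the resulting extension of $\cA$ solves $Q$. Put
\[
\delta(y)=\alpha(\sigma-b)+\sum_{i\in F}\Big(\eta_iy_{i1}+\sum_{j=1}^{14}y_{ij}\big(d_{ij}B^{-j}+\mu_{h(i),j}\big)\Big).
\]
If $y$ comes from an extension $x$ of $\cA$, the masks cancel and
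\begin{equation}\label{eq:delta}
\delta(y)\equiv\alpha\Big(\sum a_ix_i-b\Big)\pmod1 .
\end{equation}

\begin{definition}
A test is \emph{faithful} for $\cA$ if $h$ is injective on $F$ and $\|\delta(y)\|\ge(T+1)/R$ for every $y$ that is not genuine.
\end{definition}
Faithfulness depends on $\cA$ only through the pair $(F,\sigma)$.

\begin{lemma}\label{lem:pass}
Genuine completions pass every test. In particular, so does every solution of $Q$. If a test is faithful for $\cA$, no other relaxed completion of $\cA$ passes it.
\end{lemma}
\begin{proof}
Let $\theta_0$ be the sum of $\eta_i$ over the true variables of $\cA$, plus $\sum_{i\in F}\eta_iy_{i1}$. Then $0\le\theta_0<1/R$, so $[\theta_0]=0$. The masks of each true variable cancel, which gives
\[
\theta_0+\sum_tg_tc_t(y)-\alpha b\equiv\delta(y)\pmod1 .
\]
Apply parts 1 and 2 of Lemma~\ref{lem:round} to these $T+1$ terms, using (\ref{eq:delta}) for genuine $y$. \qed
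\end{proof}

\begin{lemma}\label{lem:faithful}
Let $n$ be sufficiently large and $|F|\le k\le1+\frac1{140}\log n$. A random test fails to be faithful for $\cA$ with probability at most $n^{-1/20}$.
\end{lemma}
\begin{proof}
The colouring fails to be injective on $F$ with probability at most $k^2/B$. Fix a colouring that is injective on $F$, and a $y$ that is not genuine.

Suppose $y$ comes from an extension $x$. Then $0<|\sum a_ix_i-b|<P$, so $\delta(y)$ is uniform on $\GG$ by (\ref{eq:delta}).

Otherwise some row $y_{i1},\dots,y_{i,14}$ is not constant. Fix $\alpha$ and the masks of all colours other than $h(i)$. By injectivity, $\delta(y)$ is a constant plus $\sum_jy_{ij}\mu_{h(i),j}$. This sum ranges over a nonempty proper subset of the 14 masks. Any 13 of them are independent and uniform, so the sum is uniform on $\GG$.

In both cases $\|\delta(y)\|<(T+1)/R$ has probability at most $3(T+1)/R\le45/B^2$. There are at most $2^{14k}\le2^{14}B$ arrays $y$. The total failure probability is therefore $O(k^2/B)=O(n^{-1/10}\log^2n)$. \qed
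\end{proof}

\begin{proposition}\label{prop:family}
Let $n$ be sufficiently large and $1\le k\le1+\frac1{140}\log n$. For some $m=O(k+\min(L,n)/\log n)$, a family of $m$ independent tests has the following property with probability at least $1-1/n$. For every $\cA$ with at most $k$ unassigned variables, some test is faithful for $\cA$.
\end{proposition}
\begin{proof}
The number of pairs $(F,\sigma)$ is at most $N=\min\{3^n,(n+1)^k(S+1)\}$, and $\log N=O(k\log n+\min(L,n))$. Take $m=\lceil20\log(nN)/\log n\rceil$. By Lemma~\ref{lem:faithful}, the failure probability is at most $Nn^{-m/20}\le1/n$. \qed
\end{proof}

\section{Encoding for Modular Tests}

We translate one test into $O(n)$ literals. In a faithful test, no bucket has two unassigned variables. It is therefore enough to have a counter that propagates well around a single unassigned input.

\subsection{Translation of a Bucket}
\begin{lemma}\label{lem:counter}
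For a set $Y$ of $s$ variables there is a clause set of size $O(s+1)$, containing the clause $e_0\lor\dots\lor e_s$, with these properties.
\begin{enumerate}
\item Every assignment to $Y$ extends to a model. In every model, $e_c$ is true if and only if exactly $c$ variables of $Y$ are true.
\item If at most one variable of $Y$ is unassigned, UP derives $\lnot e_c$ for every count $c$ that can no longer be attained.
\item Suppose only $y\in Y$ is unassigned and $c$ variables are true. Then UP derives $y$ from $\lnot e_c$, and $\lnot y$ from $\lnot e_{c+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s=0$ use the clause $e_0$. Otherwise place $Y$ at the leaves of a balanced binary tree. Each node holds the number of true leaves below it in the reflected Gray code, in which the codes of consecutive numbers differ in exactly one bit. A leaf holds its own variable.

Consider a node of height $\lambda\ge1$. Its bits $o_j$ are computed from the $O(\lambda)$ bits $z_i$ of its children by a circuit of size $O(\lambda)$: convert to binary, add, and convert back. For each $i$ and $\beta\in\{0,1\}$, take a copy of this circuit with $z_i$ replaced by $\beta$, and call its outputs $o_j^{i,\beta}$. For all $i,j,\beta$ and $\gamma\in\{0,1\}$, add the clauses expressing
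\[
(z_i=\beta)\Rightarrow(o_j\Leftrightarrow o_j^{i,\beta}),\qquad
(o_j^{i,0}=\gamma)\land(o_j^{i,1}=\gamma)\Rightarrow(o_j=\gamma).
\]
These hold for the intended values, and they force those values. The tree has size $O(\sum_\lambda s2^{-\lambda}\lambda^2)=O(s)$.

Now let $o_1,o_2,\dots$ be the $\lceil\log(s+1)\rceil$ bits of the root. For bit strings $\pi$ of at most this length, define $p_\pi$ to be true when $\pi$ is empty, and $p_{\pi\beta}\Leftrightarrow p_\pi\land(o_{|\pi|+1}=\beta)$. Let $e_c$ be $p_\pi$ for the code $\pi$ of $c$, and add the clause $\bigvee_ce_c$. This costs $O(s)$, and part 1 follows.

UP evaluates every node whose leaves are all assigned. Suppose only $y$ is unassigned. We claim that at each node above $y$, UP derives all bits except the one in which the two possible codes differ. By induction, all input bits of the node are derived except one bit $z_i$, whose two values correspond to the two values of $y$. UP evaluates the copies $(i,0)$ and $(i,1)$, which give the two possible codes. The second kind of clause then yields their common bits. The code of an unattainable count disagrees with a derived bit of the root, which proves part 2.

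For part 3, once one of $e_c,e_{c+1}$ is false, the long clause makes the other true. This sets the remaining bit of the root. When the remaining bit $o_j$ of a node is set, it disagrees with $o_j^{i,\beta}$ for one $\beta$, and UP derives $z_i\ne\beta$. This continues down to $y$. \qed
\end{proof}

\subsection{Translation Using DP}
Number the buckets $1,\dots,T$, and let $e_{t,c}$ be the outputs of the counter for $X_t$. Write $\phi_t(c)=[g_tc]$ and $W=W_{T+1}(\alpha b)$. Let $D_{0,0}$ be true and $D_{0,r}$ be false for $r\ne0$. For $1\le t\le T$ and $r,z\in\ZZ_R$, define
\begin{align*}
f_{t,z}&\Leftrightarrow\bigvee_{c:\,\phi_t(c)=z}e_{t,c}, &
E_{t,r,z}&\Leftrightarrow D_{t-1,r}\land f_{t,z},\\
D_{t,r}&\Leftrightarrow\bigvee_zE_{t,r-z,z}, &
v'&\Leftrightarrow\bigvee_{r\in W}D_{T,r}.
\end{align*}
Thus $v'$ says that (\ref{eq:test}) holds. Add the implied clauses
\[
D_{t-1,r}\Rightarrow\bigvee_zE_{t,r,z},\qquad
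f_{t,z}\Rightarrow\bigvee_rE_{t,r,z},\qquad
v'\Rightarrow\lnot D_{T,r}\quad(r\notin W).
\]
Including the counters, the size is $O(14n+TR^2)=O(n+B^{10})=O(n)$.

\begin{lemma}\label{lem:dp}
Let $N_1,\dots,N_T$ be sets of counts. Suppose $v'$ is true and $e_{t,c}$ is false whenever $c\notin N_t$. Then UP derives $\lnot e_{t,c}$ unless $c$ is the $t$-th entry of a passing tuple in $N_1\times\dots\times N_T$.
\end{lemma}
\begin{proof}
View $D_{t,r}$ as a node, and $E_{t,r,z}$ as an edge with label $z$ from $D_{t-1,r}$ to $D_{t,r+z}$. UP falsifies $f_{t,z}$ for $z\notin\phi_t(N_t)$, and with it the corresponding edges. Delete these edges. Call a path from $D_{0,0}$ to some $D_{T,r}$ with $r\in W$ accepting.

Going forward by layers, UP falsifies the nodes not reachable from $D_{0,0}$, and their outgoing edges. Going backward, it falsifies the nodes that reach no $D_{T,r}$ with $r\in W$, and their incoming edges. Hence every edge on no accepting path is false.

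Let $c\in N_t$ be the $t$-th entry of no passing tuple. Then no accepting path has label $z=\phi_t(c)$ in layer $t$. So all $E_{t,r,z}$ are false, and UP derives $\lnot f_{t,z}$ and then $\lnot e_{t,c}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every integer $k$ with $1\le k\le1+\frac1{140}\log n$, the constraint $Q$ has a $k$-arc-consistent valid translation of size
\[
O\Big(nk+\frac{n\min(L,n)}{\log n}\Big).
\]
A randomized algorithm with expected running time polynomial in $n$ and $L$ outputs such a translation with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
For bounded $n$, the arc-consistent BDD translation has bounded size. Otherwise take a family of $m$ tests with the property in Proposition~\ref{prop:family}. Translate each as above, and define $v$ as the conjunction of their outputs. The size is $O(nm)$. The prime $P$ can be found in expected polynomial time, and the remaining steps are polynomial.

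By Lemma~\ref{lem:pass}, every solution passes all tests. Every other total assignment fails a test that is faithful for it (the case $F=\emptyset$). So the translation is valid.

Let $\cA$ leave at most $k$ variables unassigned, and consider a test that is faithful for $\cA$. UP derives its output $v'$ from $v$. The variables in a bucket have the same colour, so at most one of them is unassigned. By Lemma~\ref{lem:counter}, UP falsifies $e_{t,c}$ outside the set $N_t$ of attainable counts. The tuples in $\prod_tN_t$ are exactly the count tuples of relaxed completions. By Lemma~\ref{lem:pass}, the passing ones are exactly those of the solutions extending $\cA$.

If there is no such solution, Lemma~\ref{lem:dp} falsifies every $e_{1,c}$, which is a conflict. Suppose instead that an unassigned $x_i$ has value $\beta$ in all such solutions, and take a bucket containing $x_i$. Lemma~\ref{lem:dp} excludes the count that corresponds to $x_i=1-\beta$. Part 3 of Lemma~\ref{lem:counter} then gives $x_i=\beta$. \qed
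\end{proof}

The algorithm does not check that its random choices were good. If they were not, its output still accepts all solutions, but may accept other assignments or propagate less.

\section{Previous Work}

PB inequalities have arc-consistent translations of polynomial size \cite{BBR,Abio}. Splitting an equality into two inequalities loses this property, and \cite{AMT} gives complexity-theoretic evidence that equalities have no such encoding.

\subsection{Arc-consistent Encodings}
A BDD for $Q$ has $O(\min(2^i,2^{n-i}))$ nodes on level $i$. This gives an arc-consistent translation of size $O(2^{n/2})$; see \cite{Abio,Hosaka} for BDDs of PB-constraints. It is the best earlier bound in terms of $n$ that we know. Recent algorithms solve Subset Sum in time below $2^{n/2}$ \cite{OpenAI,LiYe}. They do not directly give translations, because UP corresponds to monotone circuits, as shown by Bessiere et al.\ \cite{BKNW}. Lemma~\ref{lem:circuit} is a form of that correspondence.

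\subsection{Non-Arc-consistent Encodings}
\subsubsection{Modular Encoding}
The following example shows that propagation on each congruence does not give $2$-arc-consistency.

\begin{example}\label{ex:two}
For the unsatisfiable constraint $x_1+19x_2=10$, the prime moduli of \cite{AMT} are $2$, $3$ and $5$. The solutions are $00,11$ modulo 2 and modulo 5, and $01,10$ modulo 3. Each congruence supports both values of both variables, so UP derives no input literal and no conflict.
\end{example}

Conversely, that encoding can make inferences with many variables unassigned, where Theorem~\ref{thm:main} promises nothing.

\subsubsection{Adders and Counters}
The standard compact translation is the adder network \cite{Warners,ES}. Saving a logarithmic factor by grouping terms with equal digits is classical \cite{Pippenger}. Chen, Jiang and Zhu \cite[Lemma A.1]{CJZ} give linear-size CNFs for sums with polynomially bounded coefficients. Together with fingerprinting, these ideas account for the size in Theorem~\ref{thm:main}. The new point is that this size is compatible with complete propagation on the last $k$ variables. Krapivin, Przybocki and Subercaseaux \cite{KPS} study the minimum number of clauses of unbounded width, a different measure to which Proposition~\ref{prop:count} does not apply.

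\subsubsection{Hazard-free Circuits}
Our parameter $k$ is the analogue of the $k$-bit hazards of Ikenmeyer et al.\ \cite{IKL}. Their general construction removes such hazards at a cost of a factor about $(ne/k)^{2k}$. The circuit copies in Lemma~\ref{lem:counter} are in the spirit of that construction. Gray codes are a known way to contain one unknown bit in arithmetic; see \cite{BLM}.

\subsection{Summary}
Table~\ref{tab} compares the bounds. We also borrow almost-linear hashing \cite{BDP}, colour coding \cite{AYZ}, and the translation of layered graphs (see \cite{Bacchus}). Section 6 uses meet-in-the-middle \cite{HS}, two-level hashing \cite{FKS}, and linear hashing over finite fields \cite{ADMPT}. Its covering step resembles an averaging argument for witness sets \cite{CRZ}.

\begin{table}
\centering
\caption{Translations of PB equalities}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l}
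\hline
Translation & Size & Propagation\\ \hline
Modular \cite{AMT} & $O(n(L+\log n)^2)$ & each congruence separately\\
Adder & $O(nL)$ & total assignments\\
Theorem~\ref{thm:main} & $O(nk+n\min(L,n)/\log n)$ & $k\le1+\frac1{140}\log n$ unassigned\\
Theorem~\ref{thm:mitm} & $2^{(1/2+\varepsilon)k}n^{O(1/\varepsilon^2)}$ & $k$ unassigned, any $k$\\
BDD & $O(2^{n/2})$ & arc-consistent\\
Theorem~\ref{thm:full} & $O(2^{0.453n})$ & arc-consistent\\ \hline
\end{tabular}
\end{table}

\section{Performance of Unit Propagation}

\subsection{Hardness Results}
The first result shows that Theorem~\ref{thm:main} has optimal size whenever $k=O(1+\min(L,n)/\log n)$.

\begin{proposition}\label{prop:count}
For all $n\ge2$ and $L\ge1$, some constraint of the form (\ref{eq:Q}) requires valid translations of size $\Omega(n+n\min(L,n)/\log n)$.
\end{proposition}
\begin{proof}
The constraint $\sum x_i=1$ depends on all its variables, so it requires size at least $n$. It remains to treat $\ell=\min(L,\lfloor n/2\rfloor)\ge2$. Consider the constraints
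\[
\sum_{j=1}^{\ell}2^{j-1}x_j+\sum_{i>\ell}a_ix_i=2^\ell-1,\qquad1\le a_i<2^\ell .
\]
For each $i>\ell$, exactly one solution has $x_i$ as its only true variable of index above $\ell$, and this solution determines $a_i$. So there are $(2^\ell-1)^{n-\ell}\ge2^{n\ell/4}$ different solution sets. Up to renaming auxiliary variables, there are $(n+s)^{O(s)}$ translations of size at most $s$. Hence $s=\Omega(n\ell/\log n)$. \qed
\end{proof}

Next, a polynomial-time encoding cannot go beyond $k=O(\log n)$ unless Subset Sum has a subexponential algorithm.

\begin{proposition}
Let $k(n)\le n$ be computable in polynomial time, with $k(n)=\omega(\log n)$. Suppose a randomized polynomial-time algorithm produces $k(n)$-arc-consistent translations with probability at least $2/3$. Then Subset Sum on $m$ positive $L$-bit integers is solvable in randomized time $2^{o(m)}L^{O(1)}$.
\end{proposition}
\begin{proof}
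The least $n$ with $k(n)\ge m$ is $2^{o(m)}$. Pad the instance with $n-m$ variables of coefficient 1 and translate it. Set the new variables to false and run UP. \qed
\end{proof}

Finally, the exponent $1/2$ cannot be improved with a BDD.

\begin{proposition}\label{prop:bdd}
For all large $n$, some PB equality on $n$ variables requires BDDs with $2^{n/2-O(\sqrt n)}$ nodes under every variable order.
\end{proposition}
\begin{proof}
Let $\tau=\lceil2\sqrt n\rceil$ and $M=2^{\lceil n/2+\sqrt n\rceil}$. Draw the $a_i$ independently and uniformly from $\{1,\dots,M\}$. Suppose more than $2^{\tau-1}$ assignments to a set of at most $\lceil n/2\rceil$ variables have the same sum. An affine space of dimension $\tau-1$ contains at most $2^{\tau-1}$ Boolean points, so $\tau+1$ of these assignments are affinely independent. Such a tuple has equal sums with probability at most $M^{-\tau}$. Since $2^n2^{(\tau+1)(n+1)/2}M^{-\tau}<1$ for large $n$, we can fix coefficients for which this happens on no such set.

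Choose $b$ with at least $2^n/(nM+1)$ solutions, and cut any variable order in the middle. Each value of the left sum occurs in at most $4^\tau$ solutions, so $2^{n/2-O(\sqrt n)}$ values occur in solutions. They leave different nonempty sets of solutions on the right half, and so they need different nodes. \qed
\end{proof}

\subsection{Arc-consistency with $k$ Unassigned Variables}
In this section, a \emph{circuit} has AND and OR gates over constants and the $2n$ literals on $X$. Its size counts gates and wires. To evaluate it under a partial assignment $\cA$, give value 0 to the literals that $\cA$ falsifies and value 1 to all others. It \emph{rejects} $\cA$ if the output is 0. It is \emph{sound} if it rejects no solution of $Q$.

\begin{lemma}\label{lem:circuit}
Suppose a sound circuit of size $s$ rejects every inconsistent assignment with at most $k$ unassigned variables. Then $Q$ has a $k$-arc-consistent valid translation of size $O(ns)$.
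\end{lemma}
\begin{proof}
On total assignments the circuit computes $Q$. Translate it, with output $v$. For each literal $l$, translate a copy in which $l$ is replaced by 1 and $\lnot l$ by 0. Call its output $v_l$, and add the implied clause $\lnot v\lor\lnot l\lor v_l$.

UP falsifies every gate that evaluates to 0 under $\cA$. So an inconsistent $\cA$ gives a conflict with $v$. If $l$ is unassigned and $\cA\cup\{l\}$ is inconsistent, UP derives $\lnot v_l$ and then $\lnot l$. \qed
\end{proof}

One modular test needs a modulus of about $2^k$ to exclude all completions of $\cA$. We halve the exponent with two levels of hashing. The first level splits the partial sums into small classes. The second separates left sums from right sums, and it may use a different hash function in each class.

\begin{proposition}\label{prop:mitm}
For $0<\varepsilon\le1$ and $1\le k\le n$, there is a sound circuit of size $2^{(1/2+\varepsilon)k}n^{O(1/\varepsilon^2)}$ that rejects every inconsistent assignment with at most $k$ unassigned variables.
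\end{proposition}
\begin{proof}
Put $\tau=\lceil3/\varepsilon\rceil$, $\kappa=\tau^2$ and $K=2^{\lceil k/2\rceil}$. We build a random circuit that is always sound and that rejects each fixed such assignment $\cA$ with probability at least $1/4$.

\emph{Step 1: from numbers to vectors.}
Let $\beta=\lceil(12n2^k)^{1/\kappa}\rceil$, and use the notation of Section 3.1 with $R=\beta^\kappa$. Draw $\alpha\in\GG$ uniformly. Let $\mathbf a_i\in\{0,\dots,\beta-1\}^\kappa$ be the vector of base-$\beta$ digits of $[\alpha a_i]$. Define
\[
Z=\Big\{\mathbf s\in\{0,\dots,n(\beta-1)\}^\kappa:\ \sum_{j=0}^{\kappa-1}s_j\beta^j\bmod R\in W_n(\alpha b)\Big\}.
\]
Given the residue and $s_0,\dots,s_{j-1}$, the entry $s_j$ is determined modulo $\beta$, so it has at most $n$ values. Thus $|Z|\le n^{\kappa+1}$.

Apply Lemma~\ref{lem:round} with $\theta_i=\alpha a_ix_i$ and $\theta=\alpha b$. Every solution has $\sum x_i\mathbf a_i\in Z$, and any other assignment has this property with probability at most $3n/R$. So, except with probability $2^k\cdot3n/R\le1/4$,
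\begin{equation}\label{eq:good}
\text{no total extension of $\cA$ has }\sum x_i\mathbf a_i\in Z .
\end{equation}
Take a prime $q$ with $n\beta<q\le2n\beta$, and view the vectors in $\FF_q^\kappa$. All relevant entries are below $q$, so (\ref{eq:good}) keeps its meaning.

\emph{Step 2: the circuit.}
Let $d$ be least with $q^d\ge8K^{1+1/\tau}$, and let $N=n+\kappa+3$. Draw independent uniform linear maps
\[
H:\FF_q^\kappa\to\FF_q^d,\qquad H_1,\dots,H_N:\FF_q^\kappa\to\FF_q^{2\tau-1}.
\]
For $1\le g\le N$ and $z\in\FF_q^d\times\FF_q^{2\tau-1}$, let $A_{0,g}(z)$ be 1 exactly when $z=0$. For $1\le c\le n$, let
\[
A_{c,g}(z)=\big(\lnot x_c\land A_{c-1,g}(z)\big)\lor\big(x_c\land A_{c-1,g}(z-(H\mathbf a_c,H_g\mathbf a_c))\big).
\]
Under $\cA$, this gate is 1 exactly when some assignment to $x_1,\dots,x_c$ compatible with $\cA$ has a vector sum that $(H,H_g)$ maps to $z$. Define $A'_{c,g}(z)$ in the same way for $x_{c+1},\dots,x_n$. The circuit is
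\[
\bigwedge_{c=0}^n\ \bigvee_{\mathbf s\in Z}\ \bigvee_{r\in\FF_q^d}\ \bigwedge_{g=1}^N\ \bigvee_{r'\in\FF_q^{2\tau-1}}
A_{c,g}(r,r')\land A'_{c,g}(H\mathbf s-r,\,H_g\mathbf s-r').
\]
It is sound. Given a solution and a cut $c$, take for $\mathbf s$ its vector sum, and for $r,r'$ the images of its left sum under $H,H_g$.

\emph{Step 3: rejection.}
Fix $\alpha$ satisfying (\ref{eq:good}). Choose $c$ so that each side of the cut has at most $\lceil k/2\rceil$ unassigned variables. Let $U$ and $V$ be the sets of left and right vector sums compatible with $\cA$. Then $|U|,|V|\le K$, and $U\cap(\mathbf s-V)=\emptyset$ for every $\mathbf s\in Z$.

Any set of more than $q^{\tau-1}$ points contains $\tau+1$ affinely independent points. The map $H$ is constant on a given such tuple with probability $q^{-d\tau}$. So the probability that some fibre of $H$ contains more than $q^{\tau-1}$ points of $U$ is at most $K^{\tau+1}q^{-d\tau}\le1/8$. The same holds for $V$. Fix $H$ avoiding both events. By linearity, the bound on fibres then holds for every set $\mathbf s-V$.

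For fixed $\mathbf s$ and $r$, the innermost disjunction is 1 only if $H_g$ takes the same value on a point of $U\cap H^{-1}(r)$ and a point of $(\mathbf s-V)\cap H^{-1}(r)$. There are at most $q^{2\tau-2}$ such pairs, each of two distinct points. So this has probability at most $1/q$, and it happens for all $g$ with probability at most $q^{-N}$. Only $r\in H(U)$ can contribute. Hence the conjunct for $c$ is 1 with probability at most $n^{\kappa+1}Kq^{-N}\le1/4$. The three steps together fail with probability at most $3/4$.

\emph{Step 4: repetition and size.}
Take the conjunction of $8n$ independent copies. It fails to reject some required assignment with probability at most $3^n(3/4)^{8n}<2^{-n}$. Its size is $n^{O(\kappa)}q^{d+2\tau-1}$. We have $q^{d-1}<8K^{1+1/\tau}$ and $q\le4n(12n2^k)^{1/\kappa}$, so $q^{2\tau}\le n^{O(\tau)}2^{2k/\tau}$. The size is therefore at most $n^{O(\tau^2)}2^{k/2+5k/(2\tau)}$, which is within the stated bound. \qed
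\end{proof}

Lemma~\ref{lem:circuit} and Proposition~\ref{prop:mitm} give our second theorem. It yields polynomial size for every $k=O(\log n)$, whatever the coefficients.

\begin{theorem}\label{thm:mitm}
For $0<\varepsilon\le1$ and $1\le k\le n$, the constraint $Q$ has a $k$-arc-consistent valid translation of size $2^{(1/2+\varepsilon)k}n^{O(1/\varepsilon^2)}$.
\end{theorem}

\subsection{Full Arc-consistency}
The remaining difficulty is with assignments that set few variables. These can be handled through projections of the solution set.

\begin{lemma}\label{lem:narrow}
For $1\le w\le n/2$, there is a sound circuit of size $O(n^3\binom nw)$ that rejects every inconsistent assignment with at most $w$ assigned variables.
\end{lemma}
\begin{proof}
A random $2w$-subset of $X$ contains a given $w$-subset with probability $p=\binom{2w}w/\binom nw$. Since $2^ne^{-n}<1$, some family of $\lceil n/p\rceil$ such subsets covers all $w$-subsets. For each $Y$ in the family, form the DNF whose terms are the restrictions to $Y$ of the solutions of $Q$. The conjunction of these DNFs is sound.

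If $\cA$ is inconsistent and $Y$ contains its assigned variables, then $\cA$ falsifies a literal in every term for $Y$. So the circuit rejects $\cA$. Each DNF has at most $4^w\le(2w+1)\binom{2w}w$ terms, of $2w$ literals each. This gives the size bound. \qed
\end{proof}

\begin{theorem}\label{thm:full}
Every PB equality on $n$ variables, with arbitrary coefficients, has an arc-consistent valid translation of size $O(2^{0.453n})$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Let $w=\lceil0.095n\rceil$. Take the conjunction of the circuit of Lemma~\ref{lem:narrow} and the circuit of Proposition~\ref{prop:mitm} with $k=n-w$ and $\varepsilon=0.0004$. It is sound and rejects every inconsistent assignment.

The binary entropy of $0.095$ is less than $0.45295$, so $\binom nw=O(2^{0.45295n})$. Also $0.5004\cdot0.905<0.45295$. Lemma~\ref{lem:circuit}, with $k=n$, now gives an arc-consistent translation of size $2^{0.45295n}n^{O(1)}$. \qed
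\end{proof}

\section{Conclusion and Future Work}

The worst-case size of a CNF translation of a PB equality is $\Theta(n+n\min(L,n)/\log n)$. For $L\ge\log^2n$, translations of this size can also be arc-consistent on the last $\Theta(\log n)$ variables. Full arc-consistency costs at most $O(2^{0.453n})$.

We do not know whether the term $nk$ in Theorem~\ref{thm:main} is necessary, or whether that construction can be made deterministic. We have not shown that the exponents in Theorems~\ref{thm:mitm} and~\ref{thm:full} are optimal. The translations have not been implemented, and their constants would have to be reduced before they could be used in practice.

\begin{thebibliography}{99}
\small
\bibitem{AMT} A. Aavani, D. Mitchell, E. Ternovska. A family of translations for Pseudo-Boolean constraints to CNF. arXiv:1104.1479, 2011.
\bibitem{Abio} I. Ab\'io, R. Nieuwenhuis, A. Oliveras, E. Rodr\'iguez-Carbonell, V. Mayer-Eichberger. A new look at BDDs for Pseudo-Boolean constraints. JAIR 45, 2012.
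\bibitem{ADMPT} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, G. Tardos. Linear hash functions. J. ACM 46, 1999.
\bibitem{AYZ} N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42, 1995.
\bibitem{Bacchus} F. Bacchus. GAC via unit propagation. CP 2007.
\bibitem{BBR} O. Bailleux, Y. Boufkhad, O. Roussel. New encodings of Pseudo-Boolean constraints into CNF. SAT 2009.
\bibitem{BDP} I. Baran, E. Demaine, M. P\u{a}tra\c{s}cu. Subquadratic algorithms for 3SUM. Algorithmica 50, 2008.
\bibitem{BKNW} C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009.
\bibitem{BLM} J. Bund, C. Lenzen, M. Medina. Codes for metastability-containing addition. arXiv:2602.06467, 2026.
\bibitem{CJZ} S. Chen, T. Jiang, Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994, 2026.
\bibitem{CRZ} G. Cohen, H. Randriam, G. Z\'emor. Witness sets. Coding Theory and Applications (ICMCTA), 2008.
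\bibitem{ES} N. E\'en, N. S\"orensson. Translating Pseudo-Boolean constraints into SAT. JSAT 2, 2006.
\bibitem{FKS} M. Fredman, J. Koml\'os, E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. J. ACM 31, 1984.
\bibitem{HS} E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. J. ACM 21, 1974.
\bibitem{Hosaka} K. Hosaka, Y. Takenaga, T. Kaneda, S. Yajima. Size of ordered binary decision diagrams representing threshold functions. Theor. Comput. Sci. 180, 1997.
\bibitem{IKL} C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. J. ACM 66, 2019.
\bibitem{KPS} A. Krapivin, B. Przybocki, B. Subercaseaux. The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.
\bibitem{LiYe} B. Li, L. Ye. Subset Sum via partial match. arXiv:2610.10446, 2026.
\bibitem{OpenAI} OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.
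\bibitem{Pippenger} N. Pippenger. On the evaluation of powers and monomials. SIAM J. Comput. 9, 1980.
\bibitem{Warners} J. P. Warners. A linear-time transformation of linear inequalities into conjunctive normal form. Inf. Process. Lett. 68, 1998.
\end{thebibliography}

\end{document}
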